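# The Random Dictator Is Asymptotically Optimal for Group-Strategyproof Facility Location on a Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider randomized mechanisms that locate one facility on a cycle so as to minimize the sum of distances to $n\ge3$ agents. The Random Dictator (RD) has approximation ratio $2-2/n$ and is group-strategyproof (GSP) in expectation. Rogowski and Dziubiński lowered the ratio to $7/4$ for odd $n$ by mixing RD with another mechanism, but their mixture can be manipulated by coalitions. We show that this loss is unavoidable: every GSP mechanism on the cycle has ratio at least $2-6/\sqrt n$. If the mechanism always selects a reported point, or if $n\le4$, we obtain the exact bound $2-2/n$. For mechanisms that resist pairs of agents who can exchange side payments, the optimal ratio is exactly $2-2/n$ on every graph containing a cycle.

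**Keywords:** Facility Location · Group Strategyproofness · Random Dictator · Cycle Graph

## 1 Introduction

A planner must place a facility on a network, and each of $n$ agents wants it close to a privately known point. The planner collects reports, draws a location from a lottery, and aims at a small total distance. A mechanism is strategyproof (SP) if no agent can lower her expected distance by lying. It is group-strategyproof (GSP) if no coalition can lie so that all its members do so. The second requirement matters whenever agents can coordinate, as colleagues choosing the hour of a daily meeting can.

On a tree, a median is both optimal and GSP. On a cycle, every deterministic SP mechanism has approximation ratio at least $n-1$ [1, 12]. Alon, Feldman, Procaccia and Tennenholtz [1, 2] showed that the Random Dictator has ratio $2-2/n$ and is GSP on the cycle. They conjectured that no SP mechanism on the cycle has ratio bounded away from $2$ [1, Conjecture 3.5].

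The result of Rogowski and Dziubiński [9] refutes this conjecture. They mix RD with the Proportional Circle Distance (PCD) mechanism of Meir [6] and obtain ratio at most $7/4$ for odd $n$. They observe that mixing preserves strategyproofness, anonymity, neutrality and the peaks-only property. Group strategyproofness is absent from this list, and their mixture does not have it (Example 1). We ask whether a different mechanism could improve on RD and keep it.

### 1.1 Related Work

Approximate mechanism design without money was put forward by Procaccia and Tennenholtz [8]. For SP mechanisms on the cycle, Meir [6] obtained lower bounds for three agents by linear programming. Rogowski and Dziubiński [10] placed the optimal three-agent ratio in $[1.0591,1.10747]$. They also report that Chan, Lin and Wang [3] achieve ratio $3/2$ for every $n\ge3$. Hence no argument based only on individual deviations can give a lower bound above $3/2$. We know of no earlier lower bound for randomized GSP mechanisms in this model other than those inherited from SP.

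Tang, Yu and Zhao [13] characterize GSP mechanisms in strictly convex spaces, assuming unanimity and, for randomized mechanisms, translation invariance. Gomes et al. [5] give a GSP mechanism for agents on a circle in a different model, where the facility may lie anywhere in the plane. Collusion with side payments is studied in [4, 7, 11].

Pairs of nearly antipodal agents are the main tool in the proof that RD is GSP [1, 2]. Such pairs also drive our lower bounds.

### 1.2 Our contribution

We show that the conjecture of Alon et al. becomes true when SP is replaced by GSP.

- Every GSP mechanism on the cycle has ratio at least $2-6/\sqrt n$ (Theorem 1). We assume no anonymity, neutrality or continuity, and the facility may be placed anywhere on the cycle.
- RD is exactly optimal among peaks-only GSP mechanisms on the cycle for every $n\ge3$, and among all GSP mechanisms on the cycle for $n\in\{3,4\}$ (Theorem 2).
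- On every graph containing a cycle, RD is exactly optimal among mechanisms that resist pairs with side payments (Theorem 3).

Combined with [3], Theorem 1 separates the optimal SP and GSP ratios on the cycle for all $n>144$.

## 2 Preliminaries

The set of agents is $N=\{1,\dots,n\}$, with $n\ge3$. The length of the cycle does not affect the problem, so we take $G=\mathbb R/2\mathbb Z$ with the shortest-path distance $d$. The antipode of $x$ is $x+1$.

A *profile* is a tuple $b\in G^N$, and a *lottery* is a probability distribution on $G$. The *cost* of a lottery $l$ at a point $x$ is $c_x(l)=\mathbb E_{z\sim l}\,d(x,z)$. It is 1-Lipschitz in $x$, and
$$c_x(l)+c_{x+1}(l)=1.\tag{1}$$
The *social cost* is $\mathrm{sc}_b(l)=\sum_i c_{b_i}(l)$, and $\mathrm{opt}_b$ is its minimum. A *mechanism* $M$ maps profiles to lotteries. Its *approximation ratio* is the least $\rho\in[1,\infty]$ such that $\mathrm{sc}_b(M(b))\le\rho\cdot\mathrm{opt}_b$ for all $b$.

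### 2.1 Mechanism Properties

In the next definition, $b$ ranges over all profiles and $b'$ over all profiles that agree with $b$ outside $S$.

**Definition 1.** A mechanism $M$ is

- *GSP* if, for all nonempty $S\subseteq N$ and all $b,b'$, some $i\in S$ has $c_{b_i}(M(b))\le c_{b_i}(M(b'))$;
- *2-truthful* if, for all $S$ with $|S|\le2$ and all $b,b'$, we have $\sum_{i\in S}c_{b_i}(M(b))\le\sum_{i\in S}c_{b_i}(M(b'))$;
- *peaks-only* if it always selects a reported point;
- *unanimous* if it selects $x$ whenever all agents report $x$.

The notion of 2-truthfulness follows [4, 7]. It says that two agents cannot profit from a joint misreport even if one compensates the other. Every mechanism with a finite ratio is unanimous.

### 2.2 Known mechanisms

RD selects the report of a uniformly random agent. It has ratio $2-2/n$ on every graph and is GSP on the cycle [1, Theorems 3.1 and 3.2]. For odd $n$, PCD selects each report with probability proportional to the length of the arc that lies opposite it in the cyclic order of reports [6]. The mechanism RD+PCD of [9] runs each of the two with probability $1/2$. All three are peaks-only.

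**Example 1.** Place three agents at $-1/3$, $1/3$ and $1$. Under RD+PCD each has cost $4/9$. If the first two both report $0$, the outcome is $0$ with probability $5/6$ and $1$ otherwise. Each of them then has cost $7/18<4/9$, so RD+PCD is not GSP.

## 3 Analysis

This section establishes our main result.

**Theorem 1.** *Every GSP mechanism for $n$ agents on a cycle has approximation ratio at least $2-6/\sqrt n$.*

Suppose that agents move one by one from a point to its antipode. By unanimity the facility must eventually follow them. If the ratio is noticeably below $2$, then a lone agent can pull the facility by noticeably less than $1/n$. We would have a contradiction if the pull of a group were at most the sum of the pulls of its members. This fails for SP mechanisms: under PCD a minority has no pull against a united majority. We show that GSP forces an approximate version of it.

Section 3.1 defines the pull of a group. Section 3.2 gives two tools for profiles with three distinct reports. Section 3.3 bounds the effect of enlarging a group, and Section 3.4 sums these bounds. The shorter auxiliary proofs are deferred to the appendix.

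Throughout this section $M$ is unanimous and GSP. These hypotheses do not depend on the origin or orientation of the coordinates, so we may choose both freely.

### 3.1 Profiles with two reports

The following consequence of incentive constraints is standard.

**Observation 1.** *Suppose that a group of agents changes its common report from $x$ to $x'$, and the outcome changes from $l$ to $l'$. Then*
$$c_x(l)\le c_x(l')\le c_x(l)+2d(x,x'),\qquad |c_x(l)-c_{x'}(l')|\le d(x,x').$$

Indeed, GSP gives $c_x(l)\le c_x(l')$ and $c_{x'}(l')\le c_{x'}(l)$, and costs are 1-Lipschitz.

**Definition 2.** Let $l$ be the outcome when the agents in $S$ report $x$ and all others report $y$. The *pull* of $S$ is $u_S(x,y)=c_y(l)$. The group $S$ is *$\gamma$-weak* if $u_S(x,y)\le\gamma\, d(x,y)$ for all $x,y$.

**Lemma 1.** *For every $S\subseteq N$ the following hold.*

(a) *$u_S(x,y)+u_{N\setminus S}(y,x)=d(x,y)$. If $d(x,y)<1$, the outcome is supported on the shorter arc between $x$ and $y$.*

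(b) *The function $u_S$ is continuous.*

(c) *For $0<r\le r'\le1$ and either choice of sign,*
$$(r/r')^2\,u_S(y\pm r',y)\le u_S(y\pm r,y)\le u_S(y\pm r',y).$$

Apart from unanimity, the approximation ratio enters the argument only through the next lemma.

**Lemma 2.** *If the ratio of $M$ is at most $1+\lambda$, then every group of size $p<n/2$ is $\frac{\lambda p}{n-2p}$-weak.*

*Proof.* Put the group at $x$ and the others at $y$, and let $u$ be its pull. By Lemma 1(a), the social cost is $p\,d(x,y)+(n-2p)u$. The optimal cost is at most $p\,d(x,y)$. ∎

### 3.2 Profiles with three reports

Points $x_1,x_2,x_3$ form a *triangle* if they cut the cycle into three arcs, each shorter than $1$. For $\{i,j,k\}=\{1,2,3\}$, define the *share* of $x_k$ in a lottery $l$ by
$$q_k(l)=\frac{c_{x_i}(l)+c_{x_j}(l)-d(x_i,x_j)}{2\,(1-d(x_i,x_j))}.$$
If $l$ is supported on the three points, then $q_k(l)$ is the probability of $x_k$.

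**Lemma 3.** *For every triangle and every lottery, $q_1+q_2+q_3\ge1$.*

*Proof.* By linearity it suffices to consider a single point $z$. Each share is nonnegative by the triangle inequality. The antipode of $z$ lies on one of the three arcs, say the one between $x_i$ and $x_j$. Then (1) gives $d(z,x_i)+d(z,x_j)=2-d(x_i,x_j)$, so $q_k=1$. ∎

A joint misreport that lowers the sum of two costs need not violate GSP, because one side may lose. We would like to move the true locations until the gain is shared. The obstacle is that the outcome may change discontinuously. The next lemma avoids it by moving one group at a time.

**Lemma 4.** *Let $A$ and $B$ be disjoint nonempty groups, and fix the reports of the other agents. Let $l_{s,t}$ be the outcome when $A$ reports $s$ and $B$ reports $1+t$. Let $l^*$ be the outcome of one fixed joint report of $A\cup B$, and define the gains*
$$\Gamma_A(s,t)=c_s(l_{s,t})-c_s(l^*),\qquad \Gamma_B(s,t)=c_{1+t}(l_{s,t})-c_{1+t}(l^*).$$
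*Suppose that $\Gamma_A+\Gamma_B\ge\mu$ on an open connected set $\Omega\subseteq\mathbb R^2$, where $\mu$ is a continuous positive function. If $\Gamma_A\le0$ at one point of $\Omega$, then $\Gamma_A\le0$ on all of $\Omega$.*

*Proof.* By GSP the two gains are never both positive. So at each point of $\Omega$ exactly one is positive, and that one is at least $\mu$.

By Observation 1, $\Gamma_A$ is continuous in $s$ for fixed $t$. A horizontal segment in $\Omega$ is therefore covered by the disjoint closed sets $\{\Gamma_A\le0\}$ and $\{\Gamma_A\ge\mu\}$, so the same group gains along the whole segment. The same holds for vertical segments, using $\Gamma_B$. Any two points of $\Omega$ are joined by finitely many such segments. ∎

### 3.3 Adding a weak group

The next lemma is the core of the proof. It is tight for RD, with $g=|Z|/n$ and $\gamma=|T|/n$.

**Lemma 5.** *Let $Z$ and $T$ be disjoint, let $T$ be $\gamma$-weak, and suppose that $g=u_Z(y+1,y)>0$. If $d(x,y)\le g/(g+\gamma)$, then $u_{Z\cup T}(x,y)\le g$.*

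*Proof.* If $T=\emptyset$, use Lemma 1(c). If $g+\gamma\ge1$, then $u_{Z\cup T}(x,y)\le d(x,y)\le g$. So assume $T\neq\emptyset$ and $g+\gamma<1$. The group $Z$ is nonempty because $g>0$. The group $W=N\setminus(Z\cup T)$ is also nonempty, since otherwise Lemma 1(a) would give $g\ge1-\gamma$.

Suppose the claim fails. By continuity and a choice of coordinates, we may assume that $y=0$ and
$$u_{Z\cup T}(-r,0)>g\quad\text{for some }0<r<\frac g{g+\gamma}.$$
Fix constants $\gamma',\beta$ with $\gamma<\gamma'<\beta<g/r-g$.

For $0\le t\le s<r$, let $T$ report $0$, let $W$ report $s$, and let $Z$ report $1+t$. Write $C_{s,t}(v)$, or simply $C(v)$, for the cost of the outcome at $v$. Starting from $s=t=0$, move $Z$ and then $W$. Observation 1 and (1) give
$$|C_{s,t}(v)-g|\le5s\qquad\text{for }v\in[0,s].\tag{2}$$

*Step 1: the share of $T$ is large.* For $0<t<s$ the three reports form a triangle. By (1), their shares are
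$$q_Z=\frac{C(0)+C(s)-s}{2(1-s)},\qquad q_W=\frac{C(0)-C(t)+t}{2t},\qquad q_T=\frac{C(s)-C(t)+s-t}{2(s-t)}.$$

Let $Z\cup T$ deviate to a common point of $[s-r,s]$. By Lemma 1(a), the outcome is $s-X$ for a random variable $X\in[0,r]$. By Lemma 1(b), the coalition can give $\mathbb EX$ any value in $[0,u_{Z\cup T}(s-r,s)]$. For small $s$, this interval contains $C(t)+s-t$ in its interior, by (2) and the choice of $r$.

After the deviation, the cost of $Z$ is
$$1-\mathbb E|X-(s-t)|\le1-\mathbb EX+s-t.$$
Its truthful cost is $1-C(t)$, so $Z$ gains whenever $\mathbb EX>C(t)+s-t$. In that case $T$ cannot gain, and therefore
$$C(0)\le\mathbb E|X-s|\le s+(1-2s/r)\,\mathbb EX.$$
The last inequality bounds $|X-s|$ by its chord over $[0,r]$. Letting $\mathbb EX$ decrease to $C(t)+s-t$ gives $C(0)-C(t)+t\le2s(1-C(t)/r)$, that is,
$$q_W\le\frac st\Big(1-\frac{C(t)}r\Big).$$

As $s\to0$ and $t/s\to1$, this bound tends to $1-g/r$, and $q_Z$ tends to $g$. By Lemma 3 and the choice of $\beta$, there are $s_0>0$ and $\theta\in(0,1)$ such that $q_T\ge\beta$ on the open convex set
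$$\Omega=\{(s,t):0<s<s_0,\ \theta s<t<s\}.$$
Equivalently,
$$C_{s,t}(s)-C_{s,t}(t)\ge(2\beta-1)(s-t)\quad\text{on }\Omega.\tag{3}$$
Decrease $s_0$, if necessary, so that $s_0<g$ and $\gamma g/(g-s_0)\le\gamma'$.

*Step 2: a lower bound on the cost of $W$.* Put $V(s)=C_{s,s}(s)$. When $W$ is at $t$, it does not gain by reporting $s$, so $V(t)\le C_{s,t}(t)$. When $Z$ is at $1+s$, it does not gain by reporting $1+t$, so $C_{s,t}(s)\le V(s)$ by (1). Together with (3), this gives
$$V(s)\ge C_{s,t}(s)\ge V(t)+(2\beta-1)(s-t)\quad\text{on }\Omega.$$
Sum the outer inequality along a geometric sequence with ratio in $(\theta,1)$. Since $V$ tends to $g$ at $0$ by (2), we obtain $V(t)\ge g+(2\beta-1)t$ for $0<t<s_0$. Hence
$$C_{s,t}(s)\ge g+(2\beta-1)s\quad\text{on }\Omega.\tag{4}$$

*Step 3: an upper bound on the cost of $W$.* Fix $0<\varepsilon<1-\gamma-g$. The continuous function $w\mapsto w-u_T(0,w)$ equals $0$ at $w=0$ and is at least $1-\gamma$ at $w=1$. Choose $w\in(0,1)$ at which it equals $g+\varepsilon$. Then $w>g$.

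Let $l^*$ be the outcome when $W\cup Z$ reports $w$ and $T$ reports $0$. It is supported on $[0,w]$, with $c_0(l^*)=g+\varepsilon$ and $c_w(l^*)\le\gamma w$. By Markov's inequality,
$$l^*([0,s_0])\le\frac{\gamma w}{w-s_0}\le\gamma'.$$
It follows that
$$c_s(l^*)-c_t(l^*)\le(2\gamma'-1)(s-t)\qquad\text{for }0\le t\le s\le s_0.\tag{5}$$

By (1), (3) and (5), the gains from this deviation satisfy $\Gamma_W+\Gamma_Z\ge2(\beta-\gamma')(s-t)$ on $\Omega$. By (2), $\Gamma_W\to-\varepsilon$ as $s\to0$. Lemma 4 now shows that $\Gamma_W\le0$ throughout $\Omega$. Using (5) with $t=0$,
$$C_{s,t}(s)\le c_s(l^*)\le g+\varepsilon+(2\gamma'-1)s.$$
Comparing with (4) gives $2(\beta-\gamma')s\le\varepsilon$ on $\Omega$. The set $\Omega$ does not depend on $\varepsilon$, so letting $\varepsilon\to0$ yields a contradiction. ∎

Lemma 5 says nothing when $g=0$. It therefore leaves room for a pivotal agent who raises the pull of a group from $0$ to $1$. The next two lemmas exclude this.

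**Lemma 6.** *The set $N$ cannot be partitioned into three nonempty groups whose pulls are everywhere less than $1/9$.*

**Lemma 7.** *If $\{i\}$ is $\gamma$-weak with $\gamma\le1/10$, then for all $Z\subseteq N\setminus\{i\}$ and all $y$,*
$$u_{Z\cup\{i\}}(y+1,y)\le u_Z(y+1,y)+3\gamma.$$

### 3.4 Proof of the main theorem

Lemma 5 passes from an antipodal pair of reports to a slightly closer pair. Applied to the complementary group, it leads back to a rotated antipodal pair. We alternate these two steps.

*Proof (of Theorem 1).* The claim is trivial if $n\le36$ or if the ratio is at least $2$. So let $n\ge37$, and let the ratio be at most $1+\lambda$ with $0<\lambda\le1$. Put
$$m=\lceil\sqrt n\rceil,\qquad\eta=1/m\le1/7,\qquad\delta=3/(n-2).$$
By Lemmas 2 and 7, one agent raises the pull of any group at antipodal points by at most $\delta$. Lemma 2 also shows that, for $0\le\alpha\le\eta$,
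$$\text{every group of size at most }\frac{\alpha n}{\lambda+2\eta}\text{ is }\alpha\text{-weak}.\tag{6}$$

Let $S_k=\{1,\dots,k\}$. For $a\in[0,1]$ define
$$K(a)=\max\{k\in\{0,\dots,n\}:u_{S_k}(y+1,y)\le a\text{ for some }y\}.$$
Fix $a\in\{0,\eta,\dots,1-\eta\}$ and put $a'=1-\eta-a$. With $z^+=\max(z,0)$, define
$$\alpha=\frac{\eta\,(a-\delta)^+}{1-\eta},\quad\alpha'=\frac{\eta\,(a'-\delta)^+}{1-\eta},\quad p=\Big\lfloor\frac{\alpha n}{\lambda+2\eta}\Big\rfloor,\quad p'=\Big\lfloor\frac{\alpha'n}{\lambda+2\eta}\Big\rfloor.$$
Both $\alpha$ and $\alpha'$ are less than $\eta$. We claim that
$$K(a+\eta)\ge K(a)+p+p'.\tag{7}$$

*First step.* Let $k=K(a)$, and choose $y$ with $g=u_{S_k}(y+1,y)\le a$. Since $a<1$, we have $k<n$, and maximality of $k$ gives $g>a-\delta$. Also $k+p<n$, because otherwise $N\setminus S_k$ would be $\alpha$-weak and $g\ge1-\alpha>a$. Put $x=y+1-\eta$. Then
$$u_{S_{k+p}}(x,y)\le g\le a.$$
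For $p=0$ this is Lemma 1(c). For $p\ge1$ we have $g>a-\delta>0$, so $g/(g+\alpha)\ge1-\eta$, and the inequality follows from (6) and Lemma 5.

*Second step.* Let $R_j=N\setminus S_{k+p+j}$ and $h_j=u_{R_j}(x+1,x)$. By the first step and Lemma 1(a),(c),
$$h_0\ge u_{R_0}(y,x)\ge a'.$$
We show by induction that $h_j\ge a'$ for $1\le j\le p'$. If there is such a $j$, then $a'>\delta$. Since $h_{j-1}\ge a'>0$, the set $R_{j-1}$ is nonempty. So $R_j$ is defined, and $h_j\ge a'-\delta>0$.

The group $R_0\setminus R_j$ is $\alpha'$-weak by (6), and $h_j/(h_j+\alpha')\ge1-\eta=d(x,y)$. Lemma 5, applied to $R_j$ at the point $x$, gives $h_j\ge u_{R_0}(y,x)\ge a'$. This completes the induction. Consequently
$$u_{S_{k+p+p'}}(x,x+1)=1-h_{p'}\le a+\eta,$$
which proves (7).

*Summation.* We have
$$\alpha+\alpha'\ge\eta\Big(1-\frac{2\delta}{1-\eta}\Big)\ge\eta\Big(1-\frac7{n-2}\Big).$$
Summing (7) over the $m$ values of $a$ gives
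$$n\ge K(1)-K(0)\ge\frac n{\lambda+2\eta}\Big(1-\frac7{n-2}\Big)-2m.$$
Therefore
$$\lambda\ge\frac{1-7/(n-2)}{1+2m/n}-\frac2m\ge1-\frac7{n-2}-\frac{2m}n-\frac2m\ge1-\frac4{\sqrt n}-\frac9{n-2}.$$
For $n\ge37$ we have $9/(n-2)\le2/\sqrt n$, so $1+\lambda\ge2-6/\sqrt n$. ∎

## 4 Exact Bounds

The error term in Theorem 1 comes from adding agents in blocks of about $\sqrt n$. For a peaks-only mechanism, the pull determines the whole lottery at a profile with two reports. This lets us add agents one at a time with no loss.

**Theorem 2.** *Let $M$ be a GSP mechanism for $n\ge3$ agents on a cycle. If $M$ is peaks-only, or if $n\le4$, then its approximation ratio is at least $2-2/n$.*

The coalitions used so far may be large. With side payments, two agents suffice, because a large deviation can be carried out one or two agents at a time. In the next theorem, a graph is a finite connected metric graph. Agents and the facility may lie anywhere on its edges.

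**Theorem 3.** *On every graph that contains a cycle, the least approximation ratio of a 2-truthful mechanism for $n\ge3$ agents is $2-2/n$. It is attained by RD.*

Both proofs are in the appendix.

**Remark 1.** The lower bound for peaks-only mechanisms in Theorem 2 holds on every graph containing a cycle. A shortest cycle is isometrically embedded, and a peaks-only mechanism restricts to it.

## 5 Conclusions

The optimal ratio of GSP mechanisms on the cycle lies between $2-6/\sqrt n$ and $2-2/n$. Thus, for large $n$, any constant improvement over the Random Dictator exposes the mechanism to coalitions. Among peaks-only mechanisms, any improvement at all does so. We have not determined whether a GSP mechanism that selects unreported points can improve on $2-2/n$ by a lower-order term when $n\ge5$. We also leave open what is achievable against coalitions of bounded size without side payments.

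## References

[1] N. Alon, M. Feldman, A. D. Procaccia, M. Tennenholtz. Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049, 2009.

[2] N. Alon, M. Feldman, A. D. Procaccia, M. Tennenholtz. Walking in circles. *Discrete Mathematics* 310(23):3432–3435, 2010.

[3] Chan, Lin and Wang, 2026. Cited as reported in [10], where it is reference [CLW26].

[4] A. V. Goldberg, J. D. Hartline. Collusion-resistant mechanisms for single-parameter agents. *SODA*, 2005.

[5] R. Gomes, S. Klumper, G. Schäfer, J. Schlöter. Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196, 2026.

[6] R. Meir. Strategyproof facility location for three agents on a circle. arXiv:1902.08070, 2019.

[7] M. Mihalák, P. Penna, P. Widmayer. Bribeproof mechanisms for two-values domains. arXiv:1512.04277, 2015.

[8] A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation* 1(4), 2013.

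[9] K. Rogowski, M. Dziubiński. Improved approximation ratio for strategyproof facility location on a cycle. arXiv:2505.12943, 2025.

[10] K. Rogowski, M. Dziubiński. Search and verification for strategyproof facility location on metric graphs. arXiv:2611.05092, 2026.

[11] J. Schummer. Manipulation through bribes. *Journal of Economic Theory* 91(2), 2000.

[12] J. Schummer, R. V. Vohra. Strategy-proof location on a network. *Journal of Economic Theory* 104(2), 2002.

[13] P. Tang, D. Yu, S. Zhao. Characterization of group-strategyproof mechanisms for facility location in strictly convex space. arXiv:1808.06320, 2018.

## A Appendix

### A.1 Properties of the pull

*Proof (of Lemma 1).* (a) The case $x=y$ is unanimity, so let $x\ne y$. The two pulls are the costs $c_y$ and $c_x$ of the same lottery, and $c_x+c_y\ge d(x,y)$. Suppose the inequality is strict. Then both costs are positive. Let all agents report the point at distance $d(x,y)\,c_x/(c_x+c_y)$ from $x$ on a shortest path to $y$. By unanimity every agent gains, contrary to GSP. Hence equality holds, and this forces the outcome to lie almost surely on a shortest path between $x$ and $y$.

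(b) By Observation 1, every pull is Lipschitz in its second argument. By (a), it is then Lipschitz in its first.

(c) We may assume that $S\ne\emptyset$, that $y=0$, that the sign is positive and, by (b), that $r'<1$. Let $X\in[0,r]$ and $X'\in[0,r']$ be the outcomes when $S$ reports $r$ and $r'$.

When $S$ is at $r'$, it does not gain by reporting $r$. This gives $\mathbb EX\le\mathbb EX'$. When $S$ is at $r$, it does not gain by reporting $r'$, so
$$r-\mathbb EX\le\mathbb E|X'-r|\le r+(1-2r/r')\,\mathbb EX'.$$
Thus $\mathbb EX\ge(2r/r'-1)\,\mathbb EX'$. Apply this along a geometric progression from $r$ to $r'$ with $j$ steps, for large $j$. The resulting factor $(2(r/r')^{1/j}-1)^j$ tends to $(r/r')^2$. ∎

*Proof (of Lemma 6).* Place the three groups at points $x_1,x_2,x_3$ at mutual distance $2/3$, and let $c_1,c_2,c_3$ be their costs. By Lemma 3 we may assume $q_3\ge1/3$, that is, $c_1+c_2\ge8/9$.

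Since $|c_1-c_2|\le2/3$, the arc between $x_1$ and $x_2$ contains a point $w$ with $d(w,x_1)=(c_1-c_2+2/3)/2$. Then $d(w,x_i)\le c_i-1/9$ for $i=1,2$. If the first two groups report $w$, the cost at $w$ is the pull of the third group, which is less than $1/9$. So both groups gain, a contradiction. ∎

*Proof (of Lemma 7).* Let $W=N\setminus(Z\cup\{i\})$, and put
$$g=u_Z(y+1,y),\qquad h=u_W(y,y+1),\qquad\Delta=1-g-h.$$
By Lemma 1(a), $u_{Z\cup\{i\}}(y+1,y)=g+\Delta$ and $u_{W\cup\{i\}}(y,y+1)=h+\Delta$. If $Z$ or $W$ is empty, then $\Delta\le\gamma$. Assume both are nonempty.

If $g>0$, then Lemma 5 at distance $g/(g+\gamma)$ and Lemma 1(c) give $g+\Delta\le(g+\gamma)^2/g$. Thus $g(\Delta-2\gamma)\le\gamma^2$, and this also holds when $g=0$. Adding the same inequality for $h$ yields
$$(1-\Delta)(\Delta-2\gamma)\le2\gamma^2.$$
As $\gamma\le1/10$, this excludes $\Delta=1/2$. Since $\Delta$ is continuous in $y$, it is either always above $1/2$ or always below it.

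In the first case $g+h\le1/15$ for all $y$. By Lemma 1(c), the partition into $Z$, $\{i\}$ and $W$ then contradicts Lemma 6. In the second case $\Delta\le2\gamma+4\gamma^2\le3\gamma$. ∎

### A.2 Exact bounds for GSP mechanisms

**Lemma 8.** *Let $M$ be peaks-only and GSP. Let nonempty groups $A,B,D$ partition $N$ and report a triangle $x_A,x_B,x_D$, with outcome $l$. For $w$ on the shorter arc between $x_A$ and $x_B$, let $\Gamma_A(w)$ and $\Gamma_B(w)$ be the decreases in the costs at $x_A$ and $x_B$ when $A\cup B$ reports $w$. Let $\pi(w)$ be the probability of $x_D$ after this deviation. Then*
$$\Gamma_A(w)+\Gamma_B(w)=2\,(1-d(x_A,x_B))\,(l(x_D)-\pi(w)).\tag{8}$$
*If $\Gamma_A(w_0)\le0$, which always holds for $w_0=x_B$, then some $w$ between $x_A$ and $w_0$ satisfies $\Gamma_A(w)\le0$ and $l(x_D)\le\pi(w)$.*

*Proof.* The sum of distances to $x_A$ and $x_B$ equals $d(x_A,x_B)$ on their arc, and $2-d(x_A,x_B)$ at $x_D$. This gives (8). Observation 1 gives $\Gamma_B(x_A)\le0$ and $\Gamma_A(x_B)\le0$.

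The function $\pi(w)=u_D(x_D,w)/d(x_D,w)$ is continuous, so both gains are continuous. By GSP, the closed sets $\{\Gamma_A\le0\}$ and $\{\Gamma_B\le0\}$ cover the arc from $x_A$ to $w_0$. Both meet this arc, so they have a common point $w$ on it. At that point (8) gives $l(x_D)\le\pi(w)$. ∎

*Proof (of Theorem 2).* Let the ratio be $1+\lambda<\infty$, and put $\gamma=\lambda/(n-2)$. Every singleton is $\gamma$-weak by Lemma 2. We must show that $\gamma\ge1/n$.

*Peaks-only mechanisms.* For $x\neq y$, let $f_S(x,y)=u_S(x,y)/d(x,y)$, the probability that $x$ is selected. We prove by induction on $|S|\in\{1,\dots,n-1\}$ that
$$f_S(x,y)\le|S|\,\gamma\qquad\text{whenever }d(x,y)\ge1-1/|S|.\tag{9}$$
This suffices, since it gives $1=f_{N\setminus\{n\}}(1,0)+f_{\{n\}}(0,1)\le n\gamma$.

The case $|S|=1$ is weakness of singletons. Now let $S=Z\cup T$ have size $k+1\le n-1$, with $|Z|=k\ge1$ and $|T|=1$. Put $W=N\setminus S$ and $\sigma=1/(k+1)$. Suppose that, in suitable coordinates,
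$$f:=f_S(r,0)>(k+1)\gamma\quad\text{for some }r\in[1-\sigma,1].$$

For $(s,t)$ in $\Omega=\{0<t<s<\sigma\}$, place $W$ at $0$, $T$ at $s$ and $Z$ at $1+t$. These points form a triangle. Let $p_W,p_T,p_Z$ be their probabilities. Lemma 8 with $D=T$ gives $p_T\le\gamma$. Every point of $[0,s]$ is at distance more than $1-\sigma$ from $1+t$. So Lemma 8 with $D=Z$ and the induction hypothesis give $p_Z\le k\gamma$.

Consider the deviation of $T\cup Z$ to $r$, which lies on their arc. By (8),
$$\Gamma_T+\Gamma_Z\ge2(s-t)\,(f-(k+1)\gamma)>0.$$
The truthful cost of $T$ is $sp_W+(1+t-s)p_Z\le s+k\gamma$. Its cost after the deviation is $s+f(r-2s)$. Since $fr>k\gamma$, we have $\Gamma_T<0$ for small $s$. By Lemma 4, $\Gamma_T\le0$ throughout $\Omega$.

Fix $(s,t)\in\Omega$, and put $P=p_T+p_Z$. Apply Lemma 8 with $A=T$, $B=Z$ and $w_0=r$. It gives $w\in[s,r]$ such that $\varphi=f_S(w,0)$ satisfies $\varphi\le P$ and
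$$s+\varphi(w-2s)\ \ge\ s(1-P)+(1+t-s)p_Z\ \ge\ s+(1-s)P-\gamma-(s-t).$$
Using $P\ge\varphi$, we get $\varphi(1+s-w)\le\gamma+s-t$.

Lemma 1(c) gives $\varphi\ge fw/r\ge fw$. Also $w(1+s-w)\ge s$ for $w\in[s,1]$. Hence $fs\le\gamma+s-t$. Letting $(s,t)\to(\sigma,\sigma)$ gives $f\le(k+1)\gamma$, a contradiction. This proves (9).

*Three or four agents.* Suppose that $\gamma<1/n$. Consider a partition of $N$ into $Z,T,W$ in which $T$ and $W$ are $\gamma$-weak. If $g=u_Z(y+1,y)>0$, take $x$ at distance $r=g/(g+\gamma)$ from $y$. Lemmas 1(a) and 5 give
$$\gamma r\ge u_W(y,x)\ge r-g=r(1-g-\gamma),$$
so $g\ge1-2\gamma$. By Lemma 1(b),(c), we obtain a dichotomy: either $u_Z(y+1,y)\ge1-2\gamma$ for all $y$, or $u_Z\equiv0$.

For $n=4$ we have $u_{\{1,2\}}(1,0)+u_{\{3,4\}}(0,1)=1<2(1-2\gamma)$, so one of these two pairs has zero pull. Thus, for both $n=3$ and $n=4$, the set $N$ splits into three nonempty $\gamma$-weak groups. Since $\gamma<1-2\gamma$, the dichotomy shows that all three have zero pull. This contradicts Lemma 6. ∎

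### A.3 Pairs with side payments

*Proof (of Theorem 3).* RD is SP and has ratio $2-2/n$. A pair $i,j$ affects its outcome only when one of the two is drawn. In that event truthful reporting gives them total cost $d(b_i,b_j)$, which is the minimum possible. So RD is 2-truthful.

For the lower bound, scale the graph so that a shortest cycle has length $2$, and identify this cycle with $G$. Distances between its points are the same in the graph as on the cycle. For two of its points at distance less than $1$, the shorter arc is the only shortest path. If either statement failed, there would be a shorter cycle.

Lemma 3 remains true for lotteries on the whole graph. To see this, join a point $z$ to $x_1,x_2,x_3$ by shortest paths, and regard these four points as vertices. The three paths and the three arcs form three closed walks whose edge sets sum to $G$ modulo $2$. One of the walks is therefore nonzero modulo $2$, so it contains a cycle and has length at least $2$. The corresponding share is at least $1$, and the other two are nonnegative.

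Let $M$ be 2-truthful with ratio $1+\lambda<\infty$, and put $\gamma=\lambda/(n-2)$. We use the following *merging property*: if disjoint nonempty groups at $x$ and $x'$ all change their reports to $w$, then $c_x+c_{x'}$ does not decrease. To prove it, keep one agent at each of the two points and move the others one at a time. Pair each moving agent with the retained agent of the other group. Finally move the two retained agents together. Each step is covered by 2-truthfulness.

The merging property and unanimity give Lemma 1(a) for reports on $G$. As in Lemma 2, singletons are then $\gamma$-weak. Moving agents one at a time gives Observation 1 with constants depending on $n$, so pulls are continuous.

Let $Z,T,W$ be a partition of $N$ into nonempty groups. Place them at $1$, $\tau$ and $-\tau$ respectively, where $0<\tau<1/4$. By the version of Observation 1 just noted, $q_Z\to u_Z(1,0)$ as $\tau\to0$.

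Now move $Z\cup T$ to $w=1-2\tau$, and continue to compute shares with respect to the original triangle. By the merging property, $q_W$ does not decrease. The new outcome lies on the arc $[-\tau,w]$. For a point of this arc, the share $q_W$ is at most $1$, and it vanishes on $[\tau,w]$. By Markov's inequality, the original share therefore satisfies
$$q_W\le\frac{u_W(-\tau,1-2\tau)}{1-3\tau}.$$
The right side tends to $u_W(0,1)$. Symmetrically, $\limsup q_T\le u_T(0,1)$. Lemma 3 and Lemma 1(a) now give
$$u_{W\cup T}(0,1)=1-u_Z(1,0)\le u_W(0,1)+u_T(0,1).$$
By induction, $u_{N\setminus\{n\}}(0,1)\le(n-1)\gamma$. Hence
$$1=u_{N\setminus\{n\}}(0,1)+u_{\{n\}}(1,0)\le n\gamma,$$
which means that $1+\lambda\ge2-2/n$. ∎
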